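\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\bar\theta}
\newcommand{\br}{\bar r}
\newcommand{\sst}{\sigma_\star}
\newcommand{\hf}{\hat f}
\newcommand{\err}{\mathrm{Err}_T}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\title{Dimension-free mean-field bounds for two-layer networks:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mei, Misiakiewicz and Montanari proved that stochastic gradient descent (SGD) on a two-layer network follows its mean-field limit once the width exceeds a threshold that does not depend on the dimension. We give a short proof of their theorem, under the same assumptions, that treats fixed and trained output coefficients together. It rests on two observations. First, neurons interact only through the residual, so the whole effect of finite width is governed by one Monte Carlo error in $L^2$. Second, the output coefficients follow the least-mean-squares rule, so they grow at most linearly in time for every sequence of data. One coupling and one application of Gronwall's lemma then suffice.

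The resulting bound has no logarithm of the width and needs a weaker condition on the step size. The argument extends to noisy SGD, where it removes the dependence on the dimension that remained in the width term for trained coefficients.
\end{abstract}

\tableofcontents

\section{Introduction}

A two-layer network with $N$ neurons computes the function
\begin{equation}
\hf_N(x;\theta)=\avg\sst(x;\theta_i),\qquad \sst(x;\theta_i)=a_i\,\sigma(x;w_i),
\end{equation}
of an input $x\in\R^d$, where neuron $i$ has parameters $\theta_i=(a_i,w_i)\in\R\times\R^{D-1}$. Its risk under a data distribution $(y,x)\sim\P$ is $R_N(\theta)=\E\{(y-\hf_N(x;\theta))^2\}$. Replacing the average over neurons by an integral against a probability measure $\rho$ on $\R^D$ gives
\[
\hf(x;\rho)=\int\sst(x;\theta)\,\rho(\de\theta),\qquad R(\rho)=\E\{(y-\hf(x;\rho))^2\}.
\]
If the neurons are independent samples from $\rho$, a variance computation shows that $\hf_N$ is within $O(N^{-1/2})$ of $\hf(\,\cdot\,;\rho)$ in $L^2(\P)$, whatever the dimension. This is Maurey's argument \cite{Pis81}, on which Barron's approximation theorem is based \cite{Bar93}.

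Neurons trained by SGD are not independent. Mean-field theory \cite{MMN18,RV18,SS20,CB18} describes their distribution after $t/\eps$ steps, taken with step sizes $\eps\xi(k\eps)$, by the solution of the \emph{distributional dynamics}
\begin{equation}\label{eq:DD}\tag{DD}
\partial_t\rho_t=2\xi(t)\,\nabla\cdot\big(\rho_t\nabla\Psi(\theta;\rho_t)\big),\qquad
\Psi(\theta;\rho)=a\,v(w)+a\int a'u(w,w')\,\rho(\de\theta'),
\end{equation}
where $v(w)=-\E\{y\sigma(x;w)\}$ and $u(w,w')=\E\{\sigma(x;w)\sigma(x;w')\}$. The main theorem of Mei, Misiakiewicz and Montanari \cite[Theorem 1]{MMM19} says that the width needed for this description to be accurate is again independent of the dimension.

Their proof passes from \eqref{eq:DD} to SGD through three intermediate processes: independent particles, interacting gradient flow, and gradient descent. The four comparisons use three Gronwall arguments, and union bounds over neurons and over grids of times. They are then repeated for trained coefficients, with two stopping-time arguments to keep the $a_i$ under control. We retain only the independent particles. The changes are as follows.

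\begin{description}
\item[One sampling error.] The mean update of a neuron is a bounded linear function of the residual $y-\hf_N\in L^2(\P)$. Maurey's $L^2$ error therefore controls the force on every neuron, as well as the risk. To bound it uniformly in time, we apply the same variance computation to its increments and add them up. No union bound over neurons or times is needed.

\item[A deterministic bound on the coefficients.] Expanding $N^{-1}\sum_ia_i^2$ along one SGD step shows that $|a_i|=O(T)$ up to time $T$, for every sequence of data. This removes the stopping times, and the two parts of the theorem become one statement with two values of a constant.

\item[Stronger conclusions.] The factors $\log N$ disappear, and the step-size condition for trained coefficients no longer involves $D$, $N$, $T$ or the confidence level. The same scheme also proves the extension to noisy SGD \cite[Theorem 2]{MMM19}, with a width term that is dimension-free in both cases.
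\end{description}

Section \ref{sec:related} discusses earlier work and Section \ref{sec:main} states the results. Appendix \ref{app:notation} lists the textbook facts that we use. The main theorem is proved in Appendix \ref{app:main}, and the extension to noisy SGD in Appendix \ref{app:noisy}.

\section{Related work}\label{sec:related}

Coupling a particle system to independent copies of its limit is the classical method for propagation of chaos \cite{Szn91}. Mei, Montanari and Nguyen \cite{MMN18} applied it directly to SGD, for bounded $\sst$, and obtained a bound that requires $N\gg D$. We return to their direct coupling. Our martingale estimate is their Lemma A.1, reproved here with an average over neurons in place of a union bound. The theorems that we reprove, and the separation of the width error from the gradient noise, are due to \cite{MMM19}. The description of the dynamics through the residual appears in \cite{RV18} and in \cite[Section 4]{MMM19}.

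Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22} extend the results of \cite{MMM19} to mini-batches and bound the $L^2$ distance between predictors. Their statement keeps the logarithms and the step-size condition. Other quantitative limits include \cite{DDFS20} for continuous-time models of SGD and \cite{NP20} for multilayer networks. Guillin, Nectoux and Stos \cite{GNS26} combine a direct coupling with transportation inequalities. They obtain a rate $N^{-1/2}$ at each time, with constants independent of time, for step size of order $1/N$, bounded Lipschitz gradients and sufficiently strong ridge regularization.

The treatment of finite width closest to ours is that of Glasgow, Wu and Bruna \cite{GWB25} and Glasgow and Bruna \cite{GB26}. They also split the $L^2$ error into a Monte Carlo term and a coupling term, and \cite{GB26} uses Hilbert-space concentration together with a net in time. These works address the harder question of long horizons, for gradient flow or gradient descent with smoother activations.

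The potential argument in Lemma \ref{lem:coef} comes from the worst-case analysis of the Widrow--Hoff (least-mean-squares) rule \cite{CLW93,HSK93}. That analysis allows arbitrary feature vectors, so it applies to the output layer while the hidden layer is moving. In \cite{MMM19}, linear growth of the coefficients is derived for the continuous dynamics from monotonicity of the risk, and is then transferred to SGD with high probability.

\section{Dimension-free mean field approximation}\label{sec:main}

\subsection{The main theorem}

Let $(y_k,x_k)_{k\ge0}$ be i.i.d.\ with law $\P$. Independently, draw $\theta_1^0,\dots,\theta_N^0$ i.i.d.\ from $\rho_0$. With $s_k=\eps\xi(k\eps)$, the iteration is
\begin{equation}\label{eq:SGD}\tag{SGD}
\theta_i^{k+1}=\theta_i^k+2s_k\big(y_k-\hf_N(x_k;\theta^k)\big)\nabla\sst(x_k;\theta_i^k).
\end{equation}
For \emph{general coefficients}, $\nabla$ stands for $(\partial_a,\nabla_w)$. For \emph{fixed coefficients}, it stands for $(0,\nabla_w)$, both here and in \eqref{eq:DD}. The assumptions are those of \cite{MMM19}.
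\begin{itemize}
\item[A1.] The function $\xi$ is positive, bounded by $K_1$ and $K_1$-Lipschitz.
\item[A2.] We have $|y|,|\sigma|\le K_2$, and $\nabla_w\sigma(x;w)$ is $K_2$-sub-Gaussian for each $w$.
\item[A3.] The gradients of $v$ and $u$ exist, have norm at most $K_3$, and are $K_3$-Lipschitz.
\item[A4.] We have $|a|\le K_4$ on the support of $\rho_0$.
\end{itemize}
As in \cite{MMM19}, it is understood that $\nabla_w$ commutes with expectation over the data. A solution of \eqref{eq:DD} is a weakly continuous weak solution for which $\int|a|\,\de\rho_t$ is bounded on $[0,T]$, so that $\Psi$ is defined. We bound the errors in the risk and in the predictor together:
\[
\err=\max_{0\le k\le T/\eps}\Big\{\big|R_N(\theta^k)-R(\rho_{k\eps})\big|
+\big\|\hf_N(\,\cdot\,;\theta^k)-\hf(\,\cdot\,;\rho_{k\eps})\big\|_{L^2(\P)}\Big\}.
\]

\begin{theorem}\label{thm:main}
Under {\rm A1--A4}, let $\rho_t$ solve \eqref{eq:DD} and let $\theta^k$ follow \eqref{eq:SGD}. There is a constant $K=K(K_1,\dots,K_4)$ such that, for all $T\ge1$ and $z\ge0$, each of the following holds with probability at least $1-e^{-z^2}$.
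\begin{itemize}
\item[(A)] For fixed coefficients,
\[
\err\le Ke^{KT}\Big[\frac{1+z}{\sqrt N}+(\sqrt D+z)\sqrt\eps\Big].
\]
\item[(B)] For general coefficients and $\eps\le1/(2K_1K_2^2)$,
\[
\err\le Ke^{KT^3}\Big[\frac{1+z}{\sqrt N}+(\sqrt D+z)\sqrt\eps\Big].
\]
\end{itemize}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{MMM19} bounds the risk difference by the same expressions, with $\sqrt{\log N}+z$ in place of $1+z$ and $\sqrt{D+\log N}$ in place of $\sqrt D$. Its part (B) assumes $\eps\le1/[K_0(D+\log N+z^2)e^{K_0T^3}]$ for a suitable constant $K_0$. Both parts therefore follow from Theorem \ref{thm:main}.\footnote{The original statement implicitly takes $N\ge2$. For $N=1$ its right side tends to zero with $z$ and $\eps$, whereas $\sigma\equiv1$, $y\equiv0$ and uniform $a=\pm1$ give $R_1(\theta^0)-R(\rho_0)=1$.}
\end{remark}

\subsection{Extension to noisy SGD}

With independent standard Gaussian vectors $g_i^k$, the noisy iteration is
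\begin{equation}\label{eq:nSGD}\tag{noisy-SGD}
\theta_i^{k+1}=(1-2\lambda s_k)\theta_i^k+2s_k\big(y_k-\hf_N(x_k;\theta^k)\big)\nabla\sst(x_k;\theta_i^k)+\sqrt{2s_k\tau/D}\;g_i^k .
\end{equation}
As in \cite[Appendices D--F]{MMM19}, its mean-field limit $\rho_t$ is the law of the nonlinear diffusion\footnote{Its Fokker--Planck equation is $\partial_t\rho_t=2\xi\nabla\cdot(\rho_t(\nabla\Psi+\lambda\theta))+\xi\tau D^{-1}\Delta\rho_t$. The PDE displayed in \cite{MMM19} has an extra factor $2$ in the last term. We use the normalization of the diffusion in their proofs, which matches \eqref{eq:nSGD}.}
\begin{equation}\label{eq:SDE}
\de\bth^t=-2\xi(t)\big[\nabla\Psi(\bth^t;\rho_t)+\lambda\bth^t\big]\de t+\sqrt{2\xi(t)\tau/D}\;\de W(t),\qquad \bth^t\sim\rho_t,
\end{equation}
again with $\int|a|\,\de\rho_t$ bounded on $[0,T]$. For fixed coefficients, the regularization and the noise act only on $w$. We add one assumption.
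\begin{itemize}
\item[A5.] Under $\rho_0$, the vector $w$ is $(K_5/\sqrt D)$-sub-Gaussian.
\end{itemize}

\begin{theorem}\label{thm:noisy}
Under {\rm A1--A5} and $0\le\lambda,\tau\le K_6$, let $\rho_t$ be given by \eqref{eq:SDE} and let $\theta^k$ follow \eqref{eq:nSGD}. There is a constant $K=K(K_1,\dots,K_6)$ such that, for all $N\ge2$, $T\ge1$ and $z\ge0$, each of the following holds with probability at least $1-e^{-z^2}$.
\begin{itemize}
\item[(A)] For fixed coefficients, $\err$ obeys the bound of Theorem \ref{thm:main}(A).
\item[(B)] For general coefficients,
\[
\err\le\exp\big\{e^{KT}(\sqrt{\log N}+z^2)\big\}\Big[\frac1{\sqrt N}+\sqrt{D\eps}\Big].
\]
\end{itemize}
\end{theorem}

\begin{remark}
In \cite[Theorem 2(B)]{MMM19} the exponential prefactor has the same form, but the width term contains $\sqrt{D\log N/N}$, so that the bound requires $N\gg D$. Here the width term is $N^{-1/2+o(1)}$ for fixed $T$ and $z$, uniformly in $D$.
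\end{remark}

\appendix

\section{Notations}\label{app:notation}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2=L^2(\P)$, whose elements are functions of $(y,x)$. The function $x\mapsto\sst(x;\theta)$ is abbreviated $\sst(\theta)$, and similarly for $\sigma(w)$, $\hf_N(\theta)$ and $\hf(\rho)$. We set
\[
n=\lfloor T/\eps\rfloor,\qquad [s]=\eps\lfloor s/\eps\rfloor,\qquad m_t=\int(1+|a|)\,\rho_t(\de\theta).
\]
Steps $k$ range over $\{0,\dots,n\}$ and times over $[0,T]$, so that $s-[s]\le\min(\eps,T)\le\sqrt{T\eps}$. The constant $K$ depends only on the $K_i$ and may change from line to line. We use the following standard facts.
\begin{itemize}
\item \emph{Sub-Gaussian variables} \cite[Sections 2.5--2.6]{Ver18}. The formula $\|X\|_{\psi_2}=\inf\{c>0:\E e^{X^2/c^2}\le2\}$ defines a norm. If $\|X\|_{\psi_2}\le c$, then $\P(|X|>cz)\le2e^{-z^2}$, $(\E|X|^p)^{1/p}\le Cc\sqrt p$ and $\E e^{\mu(X-\E X)}\le e^{Cc^2\mu^2}$, with $C$ absolute. Conversely, this tail bound implies $\|X\|_{\psi_2}\le Cc$. A vector is $c$-sub-Gaussian if its projection on every unit vector has $\psi_2$ norm at most $c$.\footnote{It makes no difference if A2 is imposed only on the centered gradient. By \eqref{eq:sigmaLip}, which uses only A3, the map $w\mapsto\E\sigma(x;w)$ is $\sqrt{K_3}$-Lipschitz, so $|\E\nabla_w\sigma|\le\sqrt{K_3}$.}

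\item \emph{Bounded differences} \cite{McD89}. If $S$ is a function of $N$ independent variables, and changing any one of them changes $S$ by at most $c$, then $\P(S>\E S+c\sqrt Nz)\le e^{-2z^2}$.

\item \emph{Doob's inequality.} A nonnegative submartingale satisfies $\P(\max_{k\le n}X_k\ge c)\le\E X_n/c$, and likewise in continuous time if its paths are continuous.

\item \emph{Gronwall's lemma.} If $\alpha,\beta\ge0$ and $\Delta_k\le\alpha+\beta\sum_{l<k}\Delta_l$ for all $k$, then $\Delta_k\le\alpha e^{\beta k}$. The same holds for bounded functions, with an integral in place of the sum.

\item \emph{Characteristics} \cite[Proposition 8.1.8]{AGS08}. Let $\rho_t$ be a weakly continuous curve of probability measures solving $\partial_t\rho_t+\nabla\cdot(\rho_tb_t)=0$. Suppose that the given field $b_t$ is locally bounded and locally Lipschitz, uniformly in $t$, and that $\int_0^T\!\int|b_t|\,\de\rho_t\,\de t<\infty$. Then the flow of $b_t$ exists on $[0,T]$ from $\rho_0$-almost every point, and it transports $\rho_0$ to $\rho_t$.
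\end{itemize}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Define the two residuals, and the force that a function $h\in L^2$ exerts on a neuron, by
\[
r^k=y-\hf_N(\theta^k),\qquad \br_t=y-\hf(\rho_t),\qquad
G(\theta;h)=\E_{y,x}\{h(y,x)\nabla\sst(x;\theta)\}.
\]
Thus $R_N(\theta^k)=\|r^k\|^2$, $R(\rho_t)=\|\br_t\|^2$ and $G(\theta;\br_t)=-\nabla\Psi(\theta;\rho_t)$. We compare SGD with the \emph{nonlinear dynamics}
\begin{equation}\label{eq:ND}
\bth_i^t=\theta_i^0+\int_0^tb_i(s)\,\de s,\qquad b_i(t)=2\xi(t)\,G(\bth_i^t;\br_t).
\end{equation}
These are the characteristics of \eqref{eq:DD}. By Lemma \ref{lem:lip} below, the velocity field is locally Lipschitz and at most a multiple of $1+|a|$. Hence the paths $\bth_i^t=(\bar a_i^t,\bar w_i^t)$ are i.i.d., with $\bth_i^t\sim\rho_t$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:lip}
For all $\theta=(a,w)$, $\theta'=(a',w')$ and $h\in L^2$,
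\begin{align}
\|\sst(\theta)-\sst(\theta')\|&\le K(1+|a'|)\,|\theta-\theta'|,\label{eq:L1}\\
|G(\theta;h)|&\le K(1+|a|)\,\|h\|,\label{eq:L2}\\
|G(\theta;h)-G(\theta';\br_t)|&\le K(1+|a|)\,\|h-\br_t\|+Km_t(1+|a'|)\,|\theta-\theta'|.\label{eq:L3}
\end{align}
\end{lemma}

\begin{proof}
By A3, the gradient of $\phi=u(\,\cdot\,,w)-u(\,\cdot\,,w')$ has norm at most $K_3|w-w'|$. Therefore
\begin{equation}\label{eq:sigmaLip}
\|\sigma(w)-\sigma(w')\|^2=\phi(w)-\phi(w')\le K_3|w-w'|^2,
\end{equation}
and \eqref{eq:L1} follows because $\sigma$ is bounded. By A2, the projection of $\nabla\sst(x;\theta)$ on any unit vector has $L^2$ norm at most $K(1+|a|)$, so Cauchy--Schwarz gives \eqref{eq:L2}.

Since $G$ is linear in $h$, \eqref{eq:L2} reduces \eqref{eq:L3} to the case $h=\br_t$. Now $\Psi(\theta;\rho_t)=a\psi(w)$, where $\psi$ and $\nabla\psi$ are both $Km_t$-Lipschitz by A3. The gradient $(\psi(w),a\nabla\psi(w))$ thus changes by at most $Km_t(1+|a'|)|\theta-\theta'|$ between $\theta$ and $\theta'$.
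\end{proof}

\begin{lemma}\label{lem:coef}
Almost surely, $1+|a_i^k|\le A$ and $1+|\bar a_i^t|\le A$ for all $i,k,t$, where $A=1+K_4$ in part {\rm(A)} and $A=KT$ in part {\rm(B)}.
\end{lemma}

\begin{proof}
Only (B) needs an argument. Let $\eta_k=y_k-\hf_N(x_k;\theta^k)$ and $q_k=N^{-1}\sum_i(a_i^k)^2$. Square the update $a_i^{k+1}=a_i^k+2s_k\eta_k\sigma(x_k;w_i^k)$ and average over $i$. The cross term contains the output of the network, which equals $y_k-\eta_k$. Using $s_kK_2^2\le1/2$ and $4\eta y\le\eta^2+4y^2$, we obtain
\[
q_{k+1}-q_k\le4s_k\eta_k(y_k-\eta_k)+4s_k^2K_2^2\eta_k^2\le s_k(4K_2^2-\eta_k^2).
\]
Since $q_0\le K_4^2$ and $q_n\ge0$, summing gives $\sum_{k<n}s_k\eta_k^2\le KT$. As $2|\eta|\le1+\eta^2$,
\[
|a_i^k|\le K_4+K_2\sum_{l<n}s_l(1+\eta_l^2)\le KT.
\]
In continuous time, $q(t)=\E(\bar a_i^t)^2$ satisfies, for almost every $t$,
\[
q'(t)=4\xi(t)\langle\br_t,y-\br_t\rangle_{L^2}\le\xi(t)(4K_2^2-\|\br_t\|^2).
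\]
(Differentiation is allowed because $|\de\bar a_i^t/\de t|\le Km_t$ is bounded.) In the same way, we get $|\bar a_i^t|\le K_4+K_2\int_0^T\xi(s)(1+\|\br_s\|^2)\,\de s\le KT$.
\end{proof}

From now on the two parts differ only in the value of $A$. We have $m_t\le A$, and $|r^k|,|\br_t|\le KA$ pointwise. Hence $|b_i|\le KA^2$ by \eqref{eq:L2}, and \eqref{eq:L1} gives
\begin{equation}\label{eq:time}
\|\sst(\bth_i^t)-\sst(\bth_i^s)\|\le KA^3|t-s|.
\end{equation}
Taking expectations shows that $\|\br_t-\br_s\|\le KA^3|t-s|$. By \eqref{eq:L3} and A1, each $b_i$ is then $KA^4$-Lipschitz. This bounds the time discretization error:
\begin{equation}\label{eq:Q}
Q:=\avg\int_0^T|b_i(s)-b_i([s])|\,\de s\le KA^4T^{3/2}\sqrt\eps.
\end{equation}

\subsection{Bound between PDE and nonlinear dynamics}

\begin{proposition}[PDE--ND]\label{prop:S}
Let $Z_t=\hf_N(\bth^t)-\hf(\rho_t)$ and $S=\max_{k\le n}\|Z_{k\eps}\|$. With probability at least $1-e^{-z^2}$,
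\[
S\le KA^3T(1+z)/\sqrt N.
\]
\end{proposition}

\begin{proof}
For i.i.d.\ random elements $X_i$ of $L^2$, expanding the square gives
\[
\E\Big\|\avg(X_i-\E X_i)\Big\|^2\le\frac{\E\|X_1\|^2}N.
\]
Apply this to $X_i=\sst(\bth_i^0)$ and, using \eqref{eq:time}, to $X_i=\sst(\bth_i^{(k+1)\eps})-\sst(\bth_i^{k\eps})$. Then
\[
\E S\le\E\|Z_0\|+\sum_{k<n}\E\|Z_{(k+1)\eps}-Z_{k\eps}\|
\le\frac{KA+KA^3n\eps}{\sqrt N}\le\frac{KA^3T}{\sqrt N}.
\]
Changing $\theta_i^0$ affects only the $i$th path in \eqref{eq:ND}, so it changes $S$ by at most $2K_2A/N$. The bounded differences inequality finishes the proof.
\end{proof}

\subsection{Bound between nonlinear dynamics and SGD}

The accumulated gradient noise is
\[
M_i^k=\sum_{l<k}2s_l\big[r^l(y_l,x_l)\nabla\sst(x_l;\theta_i^l)-G(\theta_i^l;r^l)\big],
\qquad M=\max_{k\le n}\avg|M_i^k|.
\]
It is the only term in which the dimension appears.

\begin{lemma}\label{lem:M}
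With probability at least $1-e^{-z^2}$, we have $M\le KA^2\sqrt{T\eps}\,(\sqrt D+z)$.
\end{lemma}

\begin{proof}
Given the initialization and the earlier data, each increment of $M_i^k$ is centered and $KA^2\eps$-sub-Gaussian, by A2 and Lemma \ref{lem:coef}. Successive conditioning gives $\E e^{\langle\mu,M_i^n\rangle}\le e^{\beta^2|\mu|^2/2}$ for all $\mu\in\R^D$, with $\beta=KA^2\sqrt{T\eps}$. For an independent standard Gaussian vector $g\in\R^D$,
\[
\E e^{|M_i^n|^2/(4\beta^2)}=\E e^{\langle g,M_i^n\rangle/(\sqrt2\beta)}\le\E e^{|g|^2/4}=2^{D/2}.
\]
By convexity, $X_k=N^{-1}\sum_ie^{|M_i^k|^2/(4\beta^2)}$ is a submartingale and $e^{M^2/(4\beta^2)}\le\max_kX_k$. Doob's inequality gives
$\P(M\ge2\beta(\sqrt D+z))\le2^{D/2}e^{-D-z^2}\le e^{-z^2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\Delta_k=N^{-1}\sum_i|\theta_i^k-\bth_i^{k\eps}|$. By \eqref{eq:L1},
\begin{equation}\label{eq:res}
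\|r^k-\br_{k\eps}\|\le\|\hf_N(\theta^k)-\hf_N(\bth^{k\eps})\|+\|Z_{k\eps}\|\le KA\Delta_k+S.
\end{equation}
Subtracting \eqref{eq:ND} from the summed form of \eqref{eq:SGD} gives
\begin{equation}\label{eq:diff}
\theta_i^k-\bth_i^{k\eps}=M_i^k+\int_0^{k\eps}\big(b_i([s])-b_i(s)\big)\de s
+\sum_{l<k}2s_l\big[G(\theta_i^l;r^l)-G(\bth_i^{l\eps};\br_{l\eps})\big].
\end{equation}
Take norms, average over $i$, and apply \eqref{eq:L3} and \eqref{eq:res}:
\[
\Delta_k\le M+Q+KATS+KA^2\eps\sum_{l<k}\Delta_l.
\]
Gronwall's lemma yields $\Delta_k\le e^{KA^2T}(M+Q+KATS)$. The risks are the squared norms of the residuals, and these norms are at most $KA$. Hence \eqref{eq:res} gives
\[
\err\le KA\max_{k\le n}\|r^k-\br_{k\eps}\|\le Ke^{KA^2T}(S+M+Q),
\]
where powers of $A\ge1$ and $T\ge1$ are absorbed into the exponential. Insert \eqref{eq:Q}, and apply Proposition \ref{prop:S} and Lemma \ref{lem:M} with $z+1$ in place of $z$. Outside an event of probability at most $2e^{-(z+1)^2}\le e^{-z^2}$,
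\[
\err\le Ke^{KA^2T}\Big[\frac{1+z}{\sqrt N}+(\sqrt D+z)\sqrt\eps\Big].
\]
The value $A=1+K_4$ gives (A), and $A=KT$ gives (B).
\end{proof}

\section{Proof of Theorem \ref{thm:noisy}}\label{app:noisy}

We keep the definitions of $r^k,\br_t,G,Z_t,S,M$ and $\Delta_k$. Lemma \ref{lem:lip} still applies. In this appendix, $B$ denotes a constant of the form $Ke^{KT}$ that may change from line to line.

Take independent Brownian motions $W_i$ in $\R^D$, independent of the data and the initialization. For fixed coefficients, set their $a$-coordinate to zero and read $\lambda\theta$ as $(0,\lambda w)$. Let $g_i^k=\eps^{-1/2}(W_i((k+1)\eps)-W_i(k\eps))$ and
\[
\Gamma_i(t)=\int_0^t\sqrt{2\tau\xi([s])/D}\;\de W_i(s),\qquad
\bar\Gamma_i(t)=\int_0^t\sqrt{2\tau\xi(s)/D}\;\de W_i(s).
\]
The noise injected into neuron $i$ during the first $k$ steps is $\Gamma_i(k\eps)$. The independent copies of \eqref{eq:SDE} are
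\[
\bth_i^t=\theta_i^0+\int_0^tb_i(s)\,\de s+\bar\Gamma_i(t),\qquad
b_i(t)=2\xi(t)\big[G(\bth_i^t;\br_t)-\lambda\bth_i^t\big].
\]

\subsection{Technical estimates}

\paragraph{Step 1. The injected noise.}
Suppose $\Gamma(t)=D^{-1/2}\int_0^t\varphi\,\de W_i$, with $\varphi$ deterministic and $\int_0^T\varphi^2\le c^2$. Jensen's inequality over the coordinates gives $\E e^{|\Gamma(T)|^2/(4c^2)}\le\sqrt2$. By Doob's inequality, $\sup_t|\Gamma(t)|$ has $\psi_2$ norm at most $Kc$. Since $(\sqrt{\xi(s)}-\sqrt{\xi([s])})^2\le K_1\eps$, the variables
\[
Y_i=1+\sup_t\big(|\Gamma_i(t)|+|\bar\Gamma_i(t)|\big),\qquad
Y_i'=\sup_t|\Gamma_i(t)-\bar\Gamma_i(t)|
\]
satisfy $\|Y_i\|_{\psi_2}\le B$ and $\|Y_i'\|_{\psi_2}\le B\sqrt\eps$. By A4, A5 and Jensen's inequality over the coordinates, $|\theta_i^0|$ has $\psi_2$ norm at most $K$.

\paragraph{Step 2. The coefficients.}
For general coefficients, A2 gives
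\begin{align*}
|a_i^k|&\le K_4+Y_i+K\eps\sum_{l<k}\Big(1+|a_i^l|+\frac1N\sum_{j=1}^N|a_j^l|\Big),\\
|\bar a_i^t|&\le K_4+Y_i+K\int_0^t(|\bar a_i^s|+m_s)\,\de s.
\end{align*}
Apply Gronwall's lemma to the average over $i$ of the first inequality and to the expectation of the second, and then to both for each $i$. This gives $m_t\le B$ and $1+|\bar a_i^t|\le BY_i$, as well as
\begin{equation}\label{eq:AA}
1+\max\{|a_i^k|,|\bar a_i^t|\}\le A,\qquad \max\Big\{\avg(1+|a_i^k|),\ m_t\Big\}\le A_1,
\end{equation}
with $A=B\max_iY_i$ and $A_1=BN^{-1}\sum_iY_i$. For fixed coefficients, the same bounds hold with $A=A_1=1+K_4$. In both cases $1\le A_1\le A$, and $A$ is a function of the Brownian motions alone.

\paragraph{Step 3. Time increments.}
By \eqref{eq:L2}, $|G(\bth_i^t;\br_t)|\le BY_i$. Gronwall's lemma gives $\sup_t|\bth_i^t|\le B(Y_i+|\theta_i^0|)$, and the same bound follows for $|b_i|$. So $|\bth_i^t-\bth_i^s|$ has $\psi_2$ norm at most $B\sqrt{|t-s|}$. By \eqref{eq:L1} and Cauchy--Schwarz,
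\begin{equation}\label{eq:holder}
\E\|\sst(\bth_i^t)-\sst(\bth_i^s)\|^4\le B|t-s|^2,
\end{equation}
and therefore $\|\br_t-\br_s\|\le B\sqrt{|t-s|}$. Now \eqref{eq:L3} and A1 give
\[
|b_i(t)-b_i(s)|\le BA\big(\sqrt{|t-s|}+|\bth_i^t-\bth_i^s|\big)+B(Y_i+|\theta_i^0|)\,|t-s|.
\]
Define $Q$ by the integral in \eqref{eq:Q}, and let $Q'=Q+N^{-1}\sum_iY_i'$. The triangle inequality for the $\psi_2$ norm gives
\begin{equation}\label{eq:Qnoisy}
\|Q'/A\|_{\psi_2}\le B\sqrt\eps.
\end{equation}

\subsection{Bound between PDE and nonlinear dynamics}

For centered i.i.d.\ elements $X_i$ of $L^2$, expansion gives $\E\|\sum_iX_i\|^4\le3N^2\E\|X_1\|^4$. Hence $\E\|Z_t-Z_s\|^4\le B|t-s|^2/N^2$ by \eqref{eq:holder}. The path $Z_t$ is continuous, so dyadic expansion of $t/T$ yields
\[
\E S\le\E\|Z_0\|+\sum_{j\ge0}\E\max_{0\le l<2^j}\|Z_{(l+1)T/2^j}-Z_{lT/2^j}\|
\le\frac K{\sqrt N}+\sum_{j\ge0}\Big(2^j\frac{BT^2}{4^jN^2}\Big)^{1/4}\le\frac B{\sqrt N}.
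\]
For fixed coefficients, apply bounded differences to the independent pairs $(\theta_i^0,W_i)$. For general coefficients, apply Markov's inequality. With probability at least $1-e^{-z^2}$,
\begin{equation}\label{eq:Snoisy}
S\le B(1+z)/\sqrt N\quad\text{in part (A)},\qquad S\le Be^{z^2}/\sqrt N\quad\text{in part (B)}.
\end{equation}

\subsection{Bound between nonlinear dynamics and SGD}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
Inequality \eqref{eq:res} is unchanged. The right side of \eqref{eq:diff} acquires the terms $\Gamma_i(k\eps)-\bar\Gamma_i(k\eps)$ and $-2\lambda\sum_{l<k}s_l(\theta_i^l-\bth_i^{l\eps})$. Averaging over $i$, and using \eqref{eq:L3} and \eqref{eq:AA}, we get
\[
\Delta_k\le M+Q'+KA_1TS+KA_1A\,\eps\sum_{l<k}\Delta_l.
\]
Conditionally on the Brownian motions, $A$ is deterministic and the data are still i.i.d., so the proof of Lemma \ref{lem:M} applies. Combine it with \eqref{eq:Qnoisy} and conclude as in Appendix \ref{app:main}. With probability at least $1-3e^{-z^2}$,
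\begin{equation}\label{eq:final}
\err\le Be^{KA_1AT}\big[S+(\sqrt D+z)\sqrt\eps\big].
\end{equation}
In part (A), $A_1A\le K$. In part (B), the $Y_i$ are independent with $\psi_2$ norm at most $B$. With probability at least $1-2e^{-z^2}$, their maximum and their mean therefore give
\[
A\le B(\sqrt{\log N}+z),\qquad A_1\le B(1+z/\sqrt N).
\]
Since $N\ge2$, this implies $A_1A\le B(\sqrt{\log N}+z^2)$.

Insert these bounds and \eqref{eq:Snoisy} into \eqref{eq:final}. In part (B), the factors $B$, $e^{z^2}$ and $1+z$ are absorbed into the exponential. This proves both inequalities outside an event of probability at most $6e^{-z^2}$. Replacing $z$ by $z+2$ and enlarging $K$ completes the proof.
\end{proof}

\end{document}
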